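\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}

\title{SLATE: Near-Optimal Allocation Plans with\\ a Constant Number of Bits per Contract}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compact allocation plan puts a short label on each advertising contract, from which a server reconstructs a good allocation online. The standard plans store dual values and so need a convex problem. We show that compact plans exist without convexity. Let a page show up to $s$ ads, with an arbitrary cost for each combination, and let demands be as small as one. We construct plans that serve within $\eps$ of the \emph{integral} offline optimum, measured against the total penalty at stake, with a number of bits per contract that depends only on $s$ and $\eps$. For fixed $s$ and demands that are bounded or large, this number is $O(\log(1/\eps))$, which is optimal. A variant degrades gracefully when the forecast is wrong. As a consequence, weighted online set packing with $n$ items and sets of bounded size has advice complexity $\Theta(n\log(1/\eps))$, apart from one number giving the scale of the weights.
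\end{abstract}

\section{Introduction}

A publisher of guaranteed display advertising decides offline how to divide its traffic among contracts, and then carries out that decision one page at a time. The two phases communicate through an \emph{allocation plan}, a short label on each contract. Vee, Vassilvitskii and Shanmugasundaram~\cite{vvs} proved that one real number per contract is enough for a class of convex allocation problems, and the SHALE algorithm~\cite{shale} computes these numbers efficiently.

The numbers are dual variables, and this limits their reach. On a page with several slots the ads interact: rivals cannot appear together, and some ads are only sold jointly. If demands are also small, a fractional solution can no longer be read as a list of serving probabilities. The problem then contains hypergraph matching. It has a constant integrality gap, and its optimum need not be supported by any prices. One could write the optimum into the plan, but naming even one page or one partner contract takes a logarithmic number of bits.

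This paper asks whether compact plans survive the loss of duality. We show that they do, with a method we call SLATE. It has the following properties.
\begin{itemize}
\item It competes with the best \emph{integral} allocation, for arbitrary costs on combinations of up to $s$ ads.
\item Its labels have constant length \emph{in bits}. The length does not grow with the number of contracts, the number of pages, the demands or the precision of the costs.
\item For fixed $s$, the length is $O(\log(1/\eps))$ for contracts of bounded or large demand. No method can do better.
\item A variant tolerates forecast errors, losing a bounded amount for each page that was predicted wrongly.
\end{itemize}

The main idea is to let the server \emph{discover} the part of the optimum that it needs. It builds a fractional solution using prices that rise with load, including steep prices on pairs. Pairs that belong together in the optimum are exempt, but the server is not told which these are. We show that an exemption only matters after the server has tried that pair itself, and by then the pair can be named in a few bits. All other pairs stay lightly loaded, which removes the integrality gap.

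The generality has a price. Unlike SHALE, our server keeps state, and our forecast is an ordered list of pages. The constants are far too large for deployment, so the contribution is theoretical.

\subsection{Related Work}

Compact plans were introduced in~\cite{vvs} and developed in~\cite{chen,shale}. Agrawal et al.~\cite{azm} gave plans made of proportional weights for fractional matching. Cummings et al.~\cite{cummings} counted bits. They showed that separable convex programs can be coordinated by broadcasting rounded duals, with logarithmically many bits per constraint. Multi-slot guaranteed delivery has been studied experimentally~\cite{zhang}.

The closest results concern online algorithms with advice. For unweighted bipartite matching, D\"urr, Konrad and Renault~\cite{dkr} showed that ratio $1-\eps$ can be reached with $O(n/\eps^5)$ bits and requires $\Omega(n\log(1/\eps))$. Chowdhury~\cite{chowdhury} attained the latter order when eligible sets shrink over time. For divisible unit-bid instances he obtained $O(\log(1/\eps)+\log\log n)$ bits per advertiser. All of these problems have integral relaxations. We know of no earlier bound linear in $n$ for near-optimal hypergraph matching.

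We borrow several ideas. Pointing into a list of candidates that the server generates itself comes from~\cite{dkr}. Prices that rise with load are standard~\cite{msvv}, as are superadditive prices in integer programming~\cite{wolsey}. Light pair loads, together with local integrality conditions on the heavy parts, were shown to close integrality gaps by Kahn~\cite{kahn} and by Kahn and Kayll~\cite{kk}. Our online rounding adapts the martingale method of Blikstad et al.~\cite{bsvw} from graphs to hypergraphs. The proofs below do not rely on these results.

\section{Problem Statement}

\subsection{Optimal Allocation}

There are $n$ contracts. Contract $j$ has an integer demand $d_j\ge1$ and a penalty $p_j>0$ per undelivered impression. Pages arrive in sequence and carry distinct identifiers. Page $t$ has a nonempty menu of \emph{layouts}. A layout $L$ is a set of at most $s$ contracts and has a real cost $c_t(L)$. An allocation picks one layout $L_t$ for each page, and its objective is
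\[
\sum_t c_t(L_t)+\sum_j p_j\bigl(d_j-|\{t:j\in L_t\}|\bigr)_+ .
\]
This keeps the penalty term of~\cite{shale} and puts arbitrary layout costs in place of representativeness. We measure errors against $P=\sum_jp_jd_j$, the penalty for delivering nothing.

It is convenient to maximize instead. Let $\calS_t$ consist of all subsets of the layouts of page $t$. For $S\in\calS_t$ put
\[
v_t(S)=\sum_{j\in S}p_j-\min_{L\supseteq S}c_t(L)+\min_Lc_t(L).
\]
Then $\calS_t$ is closed under subsets, and
\begin{equation}\label{eq:lip}
v_t(\emptyset)=0,\qquad v_t(S\setminus\{j\})\ge v_t(S)-p_j .
\end{equation}
A \emph{packing} chooses sets $S_t\in\calS_t$ so that each $j$ is \emph{credited} (that is, $j\in S_t$) at most $d_j$ times. Its value is $V=\sum_tv_t(S_t)$.

Showing the cheapest layout that contains each $S_t$ gives objective at most $P+\sum_t\min_Lc_t(L)-V$. Conversely, crediting the first $d_j$ showings of each $j$ turns any allocation into a packing for which this expression is at most the objective. So additive errors carry over between the two forms. From now on we work with packings and use only~\eqref{eq:lip} and closure under subsets.

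\subsection{Compact Serving}

We follow the two phases of~\cite{vvs,shale}, but we count bits and allow state.
\begin{itemize}
\item \textbf{Offline Phase.} The planner sees a forecast sequence of pages and a packing $(S_t^*)$ for it, called the \emph{reference}. It writes a bit string, the label, on each contract.
\item \textbf{Online Phase.} The server sees one page at a time. For each contract on the menu it may read $d_j$, $p_j$ and the label, and it may read and update a record that is initially empty. It then chooses irrevocably, possibly at random.
\end{itemize}
The reference may be an optimal packing or the output of any offline solver. We say that the forecast has $m$ \emph{errors} if deleting $m$ pages in total from the forecast and the actual sequence makes them equal. The actual sequence is independent of all random choices.

\section{Algorithms}

\subsection{Plan creation using dual values}

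A plan in the style of~\cite{vvs} gives contract $j$ a price $\alpha_j$. The server picks the layout minimizing $c_t(L)-\sum_{j\in L}\alpha_j$. To see why this is not enough, take three contracts with $d_j=p_j=1$. Each of the first three pages can show a different pair of them at cost $1$. A fourth page can show all three at cost $8/5$. Every page can also show nothing at cost $0$.

The fractional optimum is $3/2$ and the integral optimum is $8/5$. Prices under which the server accepts the triple sum to at least $8/5$. Some pair is then worth more than $1$ and is accepted earlier. So every choice of prices gives objective at least $2$. Prices on pairs and triples would repair the example, but a short label cannot say which pairs and triples they belong to.

\subsection{Groups, offers and prices}

Put $r=s+1$. Let $\theta\le4^{-r}$ be the reciprocal of an integer, to be chosen of order $\eps/2^{O(s)}$, and set
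\[
\eta=\theta^{30r},\qquad \kappa=r/\eta,\qquad k=\kappa\theta^{-8}.
\]
A contract is \emph{large} if $d_j\ge k$ and \emph{small} otherwise.

\paragraph{Groups.}
Suppose $S_t^*$ contains a small contract. Let $w$ be the least power of two (with integer exponent) that is at least every penalty in $S_t^*$. Delete from $S_t^*$ the small contracts with $p_j<\theta w$. Each remaining small contract receives a \emph{unit} of weight $w$. These units and the page $t$ form a \emph{group} $Q$ of weight $w_Q=w$. The page has position $0$ in the group and the units have positions $1,2,\dots$. Every other page is a group by itself.

Pages and units are called \emph{nodes}. A \emph{block} is a subset of a group that contains a unit. A small contract $j$ has at most $d_j$ units.

\paragraph{Offers.}
An \emph{offer} $o$ at page $t$ consists of
\begin{itemize}
\item a set $S\in\calS_t$, whose value $v_t(S)$ we write as $v(o)$;
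\item one unit of each small contract in $S$;
\item a partition of $t$ and these units into \emph{pieces}, each contained in a group.
\end{itemize}
If there are units, they must share a weight $w$ that is at least every penalty in $S$. In that case $v(o)\le sw$.

Offers consume resources of three kinds, each with a \emph{slope} $\lambda$. In the table, $w$ is the weight of the units in the resource.
\begin{center}
\begin{tabular}{lll}
Resource & Consumed when & Slope\\ \hline
large contract $j$ & $j\in S$ & $\theta p_j/d_j$\\
block $B$ & $B$ is contained in a piece & $\theta w$\\
\emph{crossing} $\{a,b\}$ & nodes $a,b$ lie in different pieces & $\kappa w$
\end{tabular}
\end{center}
The reference offer at page $t$ uses $S_t^*$ and has the group of $t$ as its only piece. It consumes no crossing.

\paragraph{Prices.}
Each resource has an opening price $\alpha$. For crossings it is $0$. For a large contract, $\alpha_j\in[0,3p_j]$. For the blocks of the group $Q$ of page $t$, the opening prices are given by a table $f$ on the subsets of $Q$, through
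\[
f(A)=\sum_{\text{blocks }B\subseteq A}\alpha_B .
\]
We require $f(\emptyset)=f(\{t\})=0$ and $0\le f\le r^2w_Q$. We also require $f(A\cup A')\ge f(A)+f(A')$ for disjoint $A,A'$.

These conditions define a compact convex set $\calA$ of price vectors on large contracts and blocks. Let $\lfloor\alpha\rfloor$ round each $\alpha_j$ down to a multiple of $p_j/k$ and each $f(A)$ down to a multiple of $w_Q/k$. It maps $\calA$ into itself.

\paragraph{Runs.}
A \emph{run} spends $k$ \emph{steps} on each page, and each step chooses one offer. The \emph{mass} of a set of steps is its size divided by $k$. The \emph{load} $\ell_\rho$ of a resource $\rho$ is the mass of the steps that have consumed it. Its current price is
\[
q_\rho=\alpha_\rho+\lambda_\rho\ell_\rho .
\]
The \emph{utility} of an offer is its value minus the prices of the resources it consumes.

Two nodes of the same group become \emph{linked} when their crossing is first consumed. An offer is \emph{visible} if each of its pieces is connected by links. Each step chooses a visible offer of greatest utility, breaking ties by a fixed order.

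\subsection{SLATE}

Let $\Lambda$ be the diagonal matrix of slopes, and put $\|z\|^2=\sum_\rho z_\rho^2/\lambda_\rho$. Let $\Pi$ be the projection onto $\calA$ in this norm. Let $\ell^*$ be the loads of the reference, so that $\ell_B^*=1$ and $\ell_j^*\le d_j$. For a group $Q$, let $\calP_Q$ be the convex hull of the indicator vectors of families of disjoint blocks of $Q$. This set is closed under decreasing coordinates toward zero. The planner works as follows.

\begin{itemize}
\item \textbf{Initialize.} Form the groups and set $\alpha=0$.
\item \textbf{Prices.} Repeat $\lceil2\theta^{-2}\ln(1/\theta)\rceil$ times: make a run on the forecast, take the final loads $\ell$ of large contracts and blocks, and set
\[
\alpha\leftarrow\bigl\lfloor\Pi\bigl((1-\theta^2)(\alpha+\Lambda(\ell-\ell^*))\bigr)\bigr\rfloor .
\]
\item \textbf{Budgets.} Make one last run. Let $\mu_A$ be the mass of the steps having $A$ as a piece. For each group $Q$ with units, whose page is $t$:
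\begin{enumerate}
\item Find $z\in\calP_Q$ with $z\le\mu$ that attains
\[
\Delta_Q=\min_{z\in\calP_Q}\sum_{\text{blocks }A}(\mu_A-z_A)_+ .
\]
\item Round each $z_A$ down to a multiple $b_A$ of $\theta^2$, the \emph{budget} of $A$. Put $b_{\{t\}}=1-\sum_{\text{blocks }A\ni t}b_A$.
\item Independently of other groups, draw a family of disjoint blocks that contains each $A$ with probability $(1-\theta)b_A$. Add $\{t\}$ if $t$ is not covered. The members of the family are \emph{active}. Write $\pi_A$ for the probability that $A$ is active.
\end{enumerate}
\item \textbf{Output.} A large contract is labeled with $\alpha_j$. A small contract is labeled with the following for each of its units: the weight, the position, the tables $f$ and $b$ of its group, the active family, and a link test. Tables and families refer to nodes only by position.
\end{itemize}

The link test tells the server whether a newly consumed crossing lies inside a group. There are two versions.
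\begin{itemize}
\item The \emph{exact test} of a unit $u$ has one entry for each node $a$ that becomes linked to $u$ in the planner's last run. The entry gives the index of the linking step among the steps that contain $u$, and the place of $a$ in that step's offer.
\item The \emph{hashed test} uses a shared random function $H$, with independent values that are uniform in $\{1,\dots,k^4\}$. The label of $u$ lists $H(u,a)$ for the other members $a$ of its group. A new crossing $\{u,a\}$ is tested at its first unit $u$, and is declared a link if $H(u,a)$ is on the list.
\end{itemize}
The hashed test can declare a \emph{false link} between different groups. The server accepts as a piece any set that is connected by declared links and whose units carry identical tables and distinct positions. It treats such a set as if it lay in a group.

We can now state the main result. Proofs are collected in the Appendix.

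\begin{theorem}\label{thm:main}
Let $s\ge1$ and $0<\eps\le1/2$. There is a choice of $\theta$, with $k=(2^s/\eps)^{O(s)}$, such that the following holds. If the forecast is exact, SLATE with the exact test produces a packing whose expected value is at least that of the reference minus $\eps P$. The label of contract $j$ has
\[
2^{O(s)}d_j\log(1/\eps)\ \text{ bits if }d_j<k,
\qquad
O\bigl(s^2+s\log(1/\eps)\bigr)\ \text{ bits if }d_j\ge k .
\]
In particular, all label lengths are bounded in terms of $s$ and $\eps$ alone.
\end{theorem}

For imperfect forecasts we run SLATE with every $p_j$ replaced by $p_{\max}=\max_jp_j$, keeping the values $v_t$. This preserves~\eqref{eq:lip}.

\begin{theorem}\label{thm:robust}
Suppose the reference is optimal for the forecast and the forecast has $m$ errors. With the hashed test, and label lengths as in Theorem~\ref{thm:main}, the expected value is at least the offline optimum of the actual sequence minus
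\[
p_{\max}\Bigl(\eps\sum_jd_j+2^{O(s)}\eps^{-2}m\Bigr).
\]
Neither the planner nor the server needs to know $m$.
\end{theorem}

\subsubsection{Online Serving with SLATE}

The server keeps a number $W_A$ for each piece $A$ with positive budget. It starts at $1/\pi_A$ if $A$ is active and at $0$ otherwise. The piece is \emph{frozen} once $W_A>2\theta^{-4}$. Put $h=(1-2\theta)/k$. On the arrival of page $t$, the server does the following.
\begin{itemize}
\item \textbf{Stage One.} Carry out the $k$ steps of the run for this page, testing each crossing when it is first consumed. If $t$ has acquired a link, read the data for the piece $\{t\}$ from the first unit linked to it. Otherwise make $\{t\}$ active with $b_{\{t\}}=\pi_{\{t\}}=1$.
\item \textbf{Stage Two.} Go through these $k$ steps in order.
\begin{enumerate}
\item Discard the step if two of its pieces are joined by a link, or if one of its pieces $A$ has already occurred in $kb_A$ kept steps. Otherwise \emph{keep} it and continue.
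\item Let $M$ be the product of $W_A$ over its pieces. The step \emph{fires} with probability $hM$. It is \emph{accepted} if it fires and none of its pieces is frozen.
\item For each of its pieces that is not frozen, set $W_A\leftarrow0$ if the step fired, and $W_A\leftarrow W_A/(1-hM)$ if it did not.
\end{enumerate}
\item \textbf{Output.} Take the set $S$ of the first accepted step, or $\emptyset$ if there is none. Remove any contract $j$ already credited $d_j$ times, and credit the rest.
\end{itemize}
The server can price a visible offer from the labels of its contracts and from its own past choices. Every block, crossing and link involves a unit, and can be stored in the record of that unit's contract.

\section{Consequences and Limits}

\subsection{Online set packing with advice}

In \emph{online $s$-set packing} there are $n$ items. Each request lists bundles of at most $s$ items with nonnegative values. The algorithm grants at most one bundle per request, and granted bundles must be disjoint. Special cases include weighted matching in general graphs under edge or vertex arrivals, hypergraph matching, and combinatorial auctions with bounded bundles.

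\begin{corollary}\label{cor:advice}
For $0<\eps\le1/2$, online $s$-set packing has a deterministic $(1-\eps)$-competitive algorithm that reads
\[
2^{O(s)}\,n\log(1/\eps)+O\bigl(\log(2+|\log\OPT|)\bigr)
\]
bits of advice.
\end{corollary}

The bound does not depend on the number of requests. For fixed $s$ and large $n$, the first term is optimal by the $\Omega(n\log(1/\eps))$ bound for bipartite matching~\cite{dkr}.

\subsection{Lower bounds}

Logarithmic label length is needed at every demand level, even with one slot per page.

\begin{theorem}\label{thm:lower}
Let $s=1$, let $\eps\le1/16$, and let every contract have penalty $1$ and demand $d$. Suppose a possibly randomized server has expected objective within $\eps P$ of the optimum on every exactly forecast sequence. Then it needs labels of at least $\frac12\log_2(1/\eps)-O(1)$ bits.
\end{theorem}

Some state is also needed. Take one contract with $d=p=1$ and two pages, each of which can show it at cost $1/2$ or show nothing for free. A server that uses only the menu, the label and fresh coins shows it with the same probability $x$ on both pages. Its expected objective is $x+(1-x)^2\ge3/4$, while the optimum is $1/2$.

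\section{Conclusion}

Compact allocation plans do not depend on convex duality. With a bounded number of slots per page, any allocation can be compressed into a constant number of bits per contract, at a loss of $\eps P$.

Three questions remain open. For demands between a constant and $k$, our labels may have length polynomial in $1/\eps$, while the lower bound is logarithmic. We do not know whether the length must grow with $s$. Finally, we do not know how short labels can be if one plan must serve every ordering of the forecast pages.

\section*{Appendix}

Throughout, $C$ denotes a quantity $2^{O(s)}$ that depends only on $s$ and may change from line to line. Since $\theta\le4^{-r}$, we have $\theta\le1/16$, $r^3\le1/\theta$ and $2^r\le1/\theta$.

The reference credits $j$ at most $d_j$ times, so the weights $w$ chosen for its pages sum to at most $2P$. In particular $\sum_Qw_Q\le2P$. By~\eqref{eq:lip}, the deletions made in forming groups cost at most $2s\theta P$. Let $V^*\le P$ be the value of the reference after these deletions, and put $R=\sqrt{P/\theta}$.

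\subsection*{The run}

\begin{lemma}\label{lem:run}
In a run with $\alpha\in\calA$, each chosen offer has nonnegative value and has the greatest utility among all offers, visible or not. At all times,
\[
\lambda_j\ell_j\le2p_j,\qquad \lambda_B\ell_B\le rw,\qquad \ell_e\le\eta
\]
for every large contract $j$, block $B$ of weight $w$, and crossing $e$. Hence a unit lies in at most $kr/\theta$ steps.
\end{lemma}

\begin{proof}
The blocks inside a piece $A$ have total price $f(A)+\theta w\sum_{B\subseteq A}\ell_B$. This is nonnegative and superadditive in $A$.

Among all offers of greatest utility, take one with the most pieces. Suppose one of its pieces is not connected by links, and split it into two parts with no link between them. The new crossings lie inside a group and are not links, so they have load $0$ and price $0$. The price of the blocks does not increase. This gives a best offer with more pieces, a contradiction. So some best offer is visible.

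A chosen offer is at least as good as the empty offer and has nonnegative price, so its value is nonnegative. Deleting all its units loses at most $sw$ in value, by~\eqref{eq:lip}. So its blocks and crossings have total price at most $sw$. This total is a sum of nonnegative terms $f(A)$, $\lambda_B\ell_B$ and $\lambda_e\ell_e$, so each term is at most $sw$. The step adds at most $w$ to each. Thus $\lambda_B\ell_B\le rw$ and $\ell_e\le r/\kappa=\eta$.

In the same way, a chosen offer that contains a large contract $j$ has $q_j\le p_j$, and the step adds at most $p_j$.
\end{proof}

\begin{lemma}\label{lem:fixed}
The planner's final prices $\alpha$ and the loads $\ell$ of its last run satisfy
\[
\ip{\alpha'-\alpha}{\ell-\ell^*}\le C\theta P\qquad\text{for all }\alpha'\in\calA .
\]
\end{lemma}

\begin{proof}
Let $g(\alpha)=\Lambda(\ell-\ell^*)$, on large contracts and blocks, for the run that opens at $\alpha$. The coordinates of $\alpha$ and $g(\alpha)$ are at most $3p_j$ or $Cw$ in absolute value. So both vectors have norm at most $CR$. Similarly, $\|\alpha-\lfloor\alpha\rfloor\|\le CR/k$.

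Compare two runs that open at $\alpha$ and $\alpha'$. At a given step, let their prices be $q,q'$, and let their offers have $0/1$ consumption vectors $a,a'$. By Lemma~\ref{lem:run}, each offer is at least as good as the other at its own prices. Adding the two inequalities gives $\ip{q-q'}{a-a'}\le0$. The step adds $\Lambda(a-a')/k$ to $q-q'$, so it increases $\|q-q'\|^2$ by at most
\begin{equation}\label{eq:step}
\frac2k\ip{q-q'}{a-a'}+\frac1{k^2}\sum_\rho\lambda_\rho(a_\rho+a'_\rho).
\end{equation}
Over all steps, the second terms sum to $k^{-1}\sum_\rho\lambda_\rho(\ell_\rho+\ell'_\rho)$.

By Lemma~\ref{lem:run}, large contracts and blocks contribute at most $CP$ to $\sum_\rho\lambda_\rho\ell_\rho$. A step consumes at most $r^2$ crossings, and if it consumes any, it contains a unit of the same weight. So crossings contribute at most $r^2\kappa(r/\theta)\sum_Qsw_Q\le C\kappa R^2$. Since $\kappa/k=\theta^8$, the second terms of~\eqref{eq:step} total at most $C\theta^8R^2$. Therefore
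\[
\|\alpha+g(\alpha)-\alpha'-g(\alpha')\|\le\|\alpha-\alpha'\|+C\theta^4R .
\]

The projection $\Pi$ is nonexpansive. So the distances $D_i$ between successive iterates satisfy $D_0\le CR$ and $D_{i+1}\le(1-\theta^2)D_i+C\theta^4R$. After the stated number of iterations, $D_i\le C\theta^2R$. For the final $\alpha$, with $g=g(\alpha)$, the point $z=\Pi((1-\theta^2)(\alpha+g))$ therefore satisfies $\|z-\alpha\|\le C\theta^2R$.

Let $(\cdot,\cdot)$ be the inner product of $\|\cdot\|$. The projection inequality $((1-\theta^2)(\alpha+g)-z,\ \alpha'-z)\le0$ gives
\[
(g,\alpha'-\alpha)\le\bigl(z-\alpha+\theta^2(\alpha+g),\ \alpha'-z\bigr)+(g,z-\alpha)\le C\theta^2R^2 .
\]
The left side is $\ip{\alpha'-\alpha}{\ell-\ell^*}$, and $\theta^2R^2=\theta P$.
\end{proof}

The value of a set of steps is the sum of their values divided by $k$. For the final prices $\alpha$, define
\[
G(\ell)=\ip{\alpha}{\ell-\ell^*}-\ip{\Lambda\ell}{\ell^*},
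\qquad
X(\ell)=\sum_{j\text{ large}}p_j(\ell_j-d_j)_+ .
\]

\begin{lemma}\label{lem:value}
The planner's last run has value at least $V^*+G(\ell)$, and
\[
G(\ell)\ge s\sum_Qw_Q\Delta_Q+2X(\ell)-C\theta P .
\]
\end{lemma}

\begin{proof}
Prices only rise. So a chosen offer $o$ and the reference offer $o^*$ of the same page, with consumption vectors $a$ and $a^*$, satisfy
\begin{equation}\label{eq:regret}
v(o)-\ip{\alpha}{a}\ge v(o)-\ip{q}{a}\ge v(o^*)-\ip{q}{a^*}\ge v(o^*)-\ip{\alpha+\Lambda\ell}{a^*}.
\end{equation}
Summing over the steps and dividing by $k$ gives the first claim.

By Lemma~\ref{lem:fixed}, we may replace $\alpha$ in $G$ by any $\alpha'\in\calA$ at a cost of $C\theta P$. For a large contract, take $\alpha_j'=3p_j$ if $\ell_j>d_j$ and $\alpha_j'=0$ otherwise. Its contribution is at least
\[
3p_j(\ell_j-d_j)_+-\theta p_j\ell_j\ge2p_j(\ell_j-d_j)_+-\theta p_jd_j .
\]

Now take a group $Q$ of weight $w$. The minimax theorem gives a vector $y$, with one coordinate in $[0,1]$ for each block, such that
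\[
\Delta_Q=\ip{y}{\mu}-\max_{z\in\calP_Q}\ip{y}{z}.
\]
Let $f'(A)$ be $rw$ times the greatest $y$-weight of a family of disjoint blocks inside $A$. This table is superadditive and vanishes on $\emptyset$ and on the page. It is at most $rsw$, because such a family has at most $s$ members. So $f'$ is admissible.

Since $\ell_B=\sum_{A\supseteq B}\mu_A$, the group contributes
\[
\sum_Af'(A)\mu_A-f'(Q)\ge rw\Delta_Q
\]
to $\ip{\alpha'}{\ell-\ell^*}$. To $\ip{\Lambda\ell}{\ell^*}$ it contributes
\[
\theta w\sum_B\ell_B\le2^r\theta w\sum_{\text{blocks }A}\mu_A\le2^r\theta w(s+\Delta_Q)\le C\theta w+w\Delta_Q .
\]
Subtracting and summing over the groups completes the proof.
\end{proof}

\subsection*{The rounding}

Condition on Stage One for the whole sequence. This fixes the kept steps and is independent of the active families. Regard a page with no link as a group by itself.

Call a page \emph{bad} if one of its steps contains a unit at which a false link is ever declared. With the exact test there are no bad pages. A kept step is \emph{regular} if its page is not bad. The pieces of a regular step lie inside distinct groups, and the server reads their data correctly.

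\begin{lemma}\label{lem:round}
\begin{enumerate}
\item[(a)] Accepted regular steps have no node in common.
\item[(b)] A regular step that shares no piece with a kept step of a bad page is accepted with probability at least $(1-3\theta)/k$.
\item[(c)] If $N$ steps fire out of a fixed set of regular steps of mass $x$, then $\E(N-x)_+\le\theta(x+k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A piece in a kept step has $\pi_A\ge\theta^3$ and $\pi_A\ge(1-\theta)b_A$. Put $U=\theta^{-5}$. While all $W_A\le U$, firing probabilities are at most $U^r/k\le1/(4r)$. A piece is no longer updated once it exceeds $2\theta^{-4}$, so by induction $W_A\le U$ always.

A step can fire only if all its pieces are active, and distinct active pieces are disjoint. Acceptance sets $W_A=0$ permanently for every piece of the step. This proves (a).

Let $W_A(i)$ and $M_i$ be the values just before kept step $i$. Take at most $2r$ pieces of regular steps, lying in distinct groups, and a time $i_A$ for each. We claim that
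\begin{equation}\label{eq:product}
1\le\E\prod_AW_A(i_A)\le1+\zeta,\qquad\zeta=\theta^{14r}.
\end{equation}
Follow the product through time, holding each factor fixed after its own time. It starts with mean $1$, because groups are independent. A step that updates $c\ge1$ of the factors multiplies its conditional mean by $(1-hM)^{1-c}$. This equals $1$ if $c=1$, and it always lies between $1$ and $1+4rhM$. A step with $c\ge2$ contains two of the pieces, so it consumes a crossing between fixed nodes of them. There are at most $2r^2\eta k$ such steps, and each raises the mean by at most $4rhU^{3r}$. The total increase is at most $8r^3\eta U^{3r}\le\zeta$. This proves~\eqref{eq:product}.

For (b), let $A$ be a piece whose kept steps are all regular. Let $z_A$ be $h$ times their number, so that $z_A\le(1-2\theta)b_A\le\pi_A-\theta^4$. Put
\[
Z_A=h\sum_{i\ni A}\ \prod_{A'\in i,\ A'\ne A}W_{A'}(i),
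\]
where $i$ runs over the kept steps having $A$ as a piece. While $W_A$ is positive and $A$ is not frozen, each such step that does not fire lowers $1/W_A$ by exactly its term in $Z_A$. So if $A$ is ever frozen, then $Z_A>\pi_A-\theta^4/2$, and hence $Z_A-z_A>\theta^4/2$.

By~\eqref{eq:product}, $\E Z_A\ge z_A$. Fix $i\ni A$, and consider the steps $i'\ni A$ whose other pieces meet a group that the other pieces of $i$ also meet. Each consumes a crossing between a fixed node of $A$ and one of at most $r^2$ nodes, so there are at most $r^2\eta k$ of them. For all other pairs $i,i'$ we can apply~\eqref{eq:product}. Hence
\[
\E Z_A^2\le(1+\zeta)z_A^2+r^2\eta U^{2r}\le z_A^2+2\zeta .
\]
It follows that $\E(Z_A-z_A)^2\le2\zeta$, so $A$ is frozen with probability at most $8\zeta\theta^{-8}$. A step $i$ as in (b) is therefore accepted with probability at least
\[
h\bigl(\E M_i-rU^r\cdot8\zeta\theta^{-8}\bigr)\ge h(1-\theta)\ge(1-3\theta)/k .
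\]

For (c), let $Z=h\sum_iM_i$ over the given steps, and let $z=hkx\le x$. The difference $N-Z$ is a sum of martingale differences, with variance at most $\E Z\le2x$. The budgets of the pieces containing any one node sum to at most $1$. So a regular step shares a group with at most $r^2k$ regular steps. As above, \eqref{eq:product} gives $\E Z\ge z$ and $\E(Z-z)^2\le\zeta x^2+r^2U^{2r}x$. Thus
\[
\E(N-x)_+\le\sqrt{2x}+\sqrt\zeta\,x+rU^r\sqrt x
\le\tfrac12\theta x+\theta^{-6r}\sqrt x\le\theta(x+k).\qedhere
\]
\end{proof}

\subsection*{Proofs of the main statements}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By induction on the steps, the exact test answers correctly and Stage One repeats the planner's last run.

We first bound the value discarded in Stage Two.
\begin{itemize}
\item A step with two pieces in a group $Q$ consumes a crossing inside $Q$. Such steps have mass at most $r^2\eta$.
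\item The steps discarded because of the budget of a block $A$ have mass at most $\mu_A-b_A$. Summed over the blocks of $Q$, this is at most $\Delta_Q+2^r\theta^2$.
\item The budget of a piece $\{t\}$ discards nothing, because $b_A\le\mu_A$ for all blocks, and so $\mu_{\{t\}}\le b_{\{t\}}$.
\end{itemize}
Each step charged to $Q$ contains a unit of $Q$, so its offer has value at most $sw_Q$. By Lemma~\ref{lem:value}, the kept steps have value at least $V^*+2X(\ell)-C\theta P$.

Values of chosen offers are nonnegative, and $V^*\le P$. By Lemma~\ref{lem:round}(b), the accepted offers have expected total value at least
\[
V^*+(2-6\theta)X(\ell)-C\theta P .
\]

By Lemma~\ref{lem:round}(a), each page has at most one accepted step, and no small contract exceeds its demand. For a large contract $j$, apply Lemma~\ref{lem:round}(c) to the kept steps containing $j$. Since $k\le d_j$, the expected number of times $j$ is removed at output is at most
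\[
(\ell_j-d_j)_++\theta(\ell_j+d_j)\le(1+\theta)(\ell_j-d_j)_++2\theta d_j .
\]
Each removal costs at most $p_j$, by~\eqref{eq:lip}. As $2-6\theta\ge1+\theta$, the expected value is at least $V^*-C\theta P$. Choosing $\theta$ of order $\eps/2^{O(s)}$ gives the stated guarantee, including the initial loss of $2s\theta P$.

It remains to count bits. We have $\log k=O(s^2+s\log(1/\eps))$. A large contract stores one of $3k+1$ prices. The weight of a unit of $j$ is a power of two in $[p_j,p_j/\theta]$. Each of its $O(2^r)$ table entries takes $O(\log k)$ bits. Its link test has at most $s$ entries. Each takes $O(\log k)$ bits, by the last statement of Lemma~\ref{lem:run} for the exact test and by definition for the hashed test.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Scale so that $p_{\max}=1$. Then all weights are $1$, every offer has value at most $s$, and $P=\sum_jd_j$. Unprimed quantities refer to the server's run, and primed ones to the planner's last run.

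\emph{Bad pages are rare.} The load bounds of Lemma~\ref{lem:run} used only that the price terms are nonnegative, so they hold for the server. True links are always declared, so the server's choice is at least as good as every genuine offer. A piece that is not inside a group contains a false link. So on pages that are not bad, the server chooses genuine offers of greatest utility.

There are at most $P$ units, and each takes part in at most $r^2k/\theta$ tests. A test across groups reads a fresh value of $H$ and passes with probability at most $s/k^4$. A false link makes at most $kr/\theta$ pages bad. Hence the number $\beta$ of bad pages satisfies
\begin{equation}\label{eq:bad}
\E\beta\le CP/(\theta k)^2 .
\end{equation}

\emph{The two runs stay close.} Call a page \emph{exceptional} if it is bad or is one of the $m$ errors, and put $m'=m+\beta$. Pair up the steps of the two runs on the other pages, and apply~\eqref{eq:step} to them as before. Process the steps on exceptional pages one run at a time. Every coordinate of $q-q'$ is at most $r$ in absolute value, so for these steps the first term of~\eqref{eq:step} is at most $C/k$. At the end,
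\[
\|q-q'\|^2\le C(\theta^8R^2+m').
\]
Let $\delta$ be the sum of $|\ell_\rho-\ell'_\rho|$ over blocks and large contracts. By Cauchy--Schwarz,
\begin{equation}\label{eq:delta}
\delta\le CR\,\|q-q'\|\le C(\theta P+m'/\theta^2).
\end{equation}

\emph{Value of the kept steps.} Sum~\eqref{eq:regret} over the pages that are not exceptional. An omitted page changes each side by at most $C$. So the steps on these pages have value at least
\[
V^*+G(\ell)-Cm'\ge V^*+G(\ell')-C(m'+\delta).
\]
The masses $\mu_A$ of blocks are recovered from the loads $\ell_B$ by M\"obius inversion within each group, up to the contributions of bad pages. Thus $\sum_A|\mu_A-\mu'_A|\le C(m'+\delta)$, where the sum is over blocks. For a page $t$ that is not bad, $\mu_{\{t\}}$ exceeds its budget by at most the sum of $|\mu_A-\mu'_A|$ over the blocks $A\ni t$. So on pages that are not bad, Stage Two discards at most $C(m'+\delta)$ more mass than the bound in the proof of Theorem~\ref{thm:main}. Applying Lemma~\ref{lem:value} to $\ell'$, the regular steps have value at least
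\[
V^*+2X(\ell')-C(\theta P+m'+\delta).
\]

\emph{Rounding.} A bad page has at most $kr$ pieces, and each piece lies in at most $k$ kept steps. So the regular steps excluded from Lemma~\ref{lem:round}(b) have value at most $Ck\beta$. A bad page outputs at most one offer, which has nonnegative value and causes at most $s$ extra removals. Also $X(\ell)\le X(\ell')+\delta$. As in Theorem~\ref{thm:main}, the expected value given Stage One is at least
\[
V^*-C(\theta P+m'+\delta+k\beta).
\]
By~\eqref{eq:bad} and~\eqref{eq:delta}, the overall expectation is at least $V^*-C(\theta P+m/\theta^2)$. Finally, the optima of the forecast and the actual sequence differ by at most $sm$. Choosing $\theta$ of order $\eps/2^{O(s)}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:advice}]
Assume $\OPT>0$ and fix an optimal solution. The advice first gives $a=\lfloor\log_2(\OPT/n)\rfloor$. For each item $j$, it then gives in unary the least $a_j\ge0$ such that $p_j=2^{a+a_j}$ is at least the value of the optimal bundle containing $j$, if there is one. With all demands equal to $1$, we have $P\le(2s+1)\OPT$. Also $\sum_ja_j\le P/2^a=O(sn)$.

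Give each listed nonempty bundle $S$ the smaller of its value and $\min_{j\in S}p_j$. Give value $0$ to the empty set and to unlisted subsets of bundles. Then~\eqref{eq:lip} holds, and the optimal solution keeps its value. Apply Theorem~\ref{thm:main} with error $\eps/(2s+1)$.

All contracts are small, and Stage One is deterministic. Fix an outcome of the random choices whose value is at least the expectation. For each unit, add to the advice the index, among the steps containing it, of the accepted step that contains it, if there is one. This takes $O(\log k)$ bits. The algorithm runs Stage One and grants the bundle of the indicated step whenever that bundle is listed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K=\lfloor1/(16\eps)\rfloor$. For each vector $(i_1,\dots,i_n)\in\{1,\dots,K\}^n$, build a sequence that treats the contracts in turn. Contract $j$ receives batches $i=1,\dots,i_j$ of $d$ pages each. A page in batch $i$ can show nothing at cost $0$, or show $j$ at cost $1-i/K$. The optimum uses the last batch and pays $d(1-i_j/K)$ for contract $j$.

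Fix the plan and the server's coins. Let $N_i$ be the number of times $j$ is shown in its first $i$ batches. The excess cost on contract $j$ is at least
\[
\bigl(N_{i_j-1}+(d-N_{i_j})_+\bigr)/K .
\]
This is below $d/(2K)$ only if $N_{i_j-1}<d/2<N_{i_j}$. Given $i_1,\dots,i_{j-1}$, at most one value of $i_j$ has this property, because the server does not know when the batches will stop.

If the total excess is at most $nd/(4K)$, the property fails for at most $n/2$ contracts. So one plan achieves this excess on at most $2^nK^{n/2}$ of the $K^n$ sequences.

Labels of at most $b$ bits give fewer than $2^{(b+1)n}$ plans. Suppose $b\le\frac12\log_2K-3$. Then for every outcome of the coins, at least half of the sequences have excess above $nd/(4K)$ under every plan. Some sequence therefore has expected excess at least $nd/(8K)>\eps P$, a contradiction.
\end{proof}

\end{document}
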